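# On the Distance from an Approximate Krylov Decomposition to an Exact One

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Krylov–Schur method rests on Stewart's theorem that an exact Krylov decomposition is equivalent to an Arnoldi decomposition. A computed decomposition has a residual, and the theorem then applies only to a perturbed matrix. We extend the theorem to approximate decompositions without perturbing the matrix. If $A$ has distinct eigenvalues, with minimum gap $\gamma$ and eigenvector condition number $\kappa$, an orthonormal decomposition with residual norm $\epsilon<\gamma/(2\kappa^2)$ is within $O(\kappa^2\epsilon/\gamma)$ of an exact decomposition of $A$ itself. The constant is absolute, and for real symmetric problems the bound is sharp to first order. For nonscalar normal matrices with a multiple eigenvalue, the best general bound is of order $\sqrt\epsilon$. For distinct eigenvalues and sufficiently small errors, we also show that a Krylov–Schur cycle is near an exact implicitly restarted Arnoldi cycle, without assuming that the retained and discarded Ritz values are separated.

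**Key words.** Krylov decomposition, Arnoldi algorithm, Krylov–Schur method, restarting, perturbation bound, isospectral flow

**AMS subject classifications.** 15A18, 65F15, 65G50

## 1. Introduction and background

This paper concerns the sense in which a computed Krylov decomposition still belongs to a Krylov sequence. We first recall the exact theory.

Let $A$ be of order $n$, and write $\mathcal K_j(A,v)=\operatorname{span}(v,Av,\dots,A^{j-1}v)$. In 2001, Stewart [19] introduced the Krylov decompositions
$$AU=UB+ub^{\mathrm H},\tag{1.1}$$
in which $(U\;u)$ has independent columns and $B$ and $b$ are unrestricted. Two such decompositions are *equivalent* if they have the same column spaces $\mathcal R(U)$ and $\mathcal R(U\;u)$. His central result [19, Theorem 2.2] is that (1.1) is always equivalent to an Arnoldi decomposition, in which the basis is orthonormal, $B$ is upper Hessenberg, and $b$ is a multiple of the last unit vector.

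We call (1.1) *unreduced* if $\mathcal R(U)$ contains no eigenvector of $A$. This says that in the Arnoldi form neither $b$ nor any subdiagonal element vanishes. If $U$ has $k$ columns, the two spaces are then $\mathcal K_k(A,v)$ and $\mathcal K_{k+1}(A,v)$ for some starting vector $v$.

Sorensen's implicit restart [18] replaces an Arnoldi decomposition with starting vector $v$ by a shorter one with starting vector proportional to $\psi(A)v$, where the zeros of $\psi$ are the shifts. Stewart showed that truncating a Schur form of (1.1) has the same effect, provided the discarded Ritz values differ from the retained ones [19, Theorem 3.1].

In practice (1.1) holds only up to a residual. The standard remedy is to absorb the residual in the matrix [19, Theorem 4.1], and the smallest perturbation $E$ that makes a given subspace a Krylov subspace of $A+E$ is known [20]. This leaves open whether the subspace resembles any Krylov subspace of $A$. Carpraux, Godunov, and Kuznetsov [4], Kuznetsov [14], and Paige and Van Dooren [17] have analyzed the sensitivity of the Krylov subspace with a given starting vector. That sensitivity can be exponential in $k$, even for a symmetric matrix with well-spaced eigenvalues.

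Our purpose is to show that this growth disappears when the starting vector is allowed to adjust. Suppose, for example, that $A$ is real symmetric with distinct eigenvalues at least $\gamma$ apart, and that a real orthonormal decomposition has a residual of Frobenius norm $\epsilon<\gamma/2$. Then Theorem 2.5 provides an exact decomposition of $A$, with basis $(\tilde U\;\tilde u)$, such that
$$\|\tilde U-U\|_{\mathrm F}\le\tfrac12\arcsin\frac{2\epsilon}{\gamma}.\tag{1.2}$$
The whole basis moves by at most $\sqrt2$ times this amount. The bound does not involve $n$, $k$, $\|A\|$, or the nearness of the decomposition to breakdown.

Several earlier results are related to ours. The exact theory has been extended to blocks [22], rational Krylov spaces [2], arbitrary shifts [3], and sketched bases [12]. For the Lanczos algorithm without reorthogonalization, Greenbaum [11] interprets the computation as an exact one on a larger matrix (see also [5]). Closest in aim is the work of Chen and Trogdon [6], who keep a symmetric $A$ fixed and change the starting vector so as to reproduce the computed tridiagonal matrix. They allow loss of orthogonality, which we do not. Their bound contains the maximum of the orthonormal Lanczos polynomials over the spectral interval, and it is therefore effective for regular spectral distributions.

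For a simple spectrum, the exact decompositions are known to form smooth manifolds. This is due to De Mari, Procesi, and Shayman [9] for Hessenberg forms and to Ayzenberg and Buchstaber [1] for arrowhead forms. Smoothness gives linear error bounds with unspecified constants, as does the stability theory of controlled invariant subspaces [10, Chapter 15]. Our commutator inequalities are quantitative forms of these smoothness results, and what is new is the explicit, dimension-free control they give.

Section 2 contains the main theorem, and section 3 treats clustered and multiple eigenvalues. In section 4 we analyze a full Krylov–Schur cycle, and in section 5 we sharpen the result on the contraction for Hermitian matrices. Section 6 discusses the scope of the bounds. We write $\|\cdot\|$ for the 2-norm, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, and $[X,Y]=XY-YX$. For subspaces of equal dimension, $\operatorname{dist}$ is the Frobenius norm of the sines of the canonical angles, which is a metric.

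## 2. Approximate Krylov decompositions

Block decompositions require no extra work, so we include them from the start.

**Definition 2.1.** *Let $k\ge1$, $p\ge0$, and $k+p<n$. An* approximate Krylov decomposition *of order $k$ and width $p$ is a relation*
$$AU=UB+WG^{\mathrm H}+R,\qquad\|R\|_{\mathrm F}\le\epsilon,\tag{2.1}$$
*where $U$ has $k$ columns, $W$ has $p$ columns, $(U\;W)$ is orthonormal, and $\epsilon>0$. It is* exact *if $R=0$. A* correction *is a unitary matrix $Q$ such that $(QU\;QW)$ is the basis of an exact decomposition of $A$. It has* size $\theta$ *if*
$$\|QU-U\|_{\mathrm F}\le\theta\quad\text{and}\quad\|Q-I\|_{\mathrm F}\le\sqrt2\,\theta .$$

A basis that is merely independent can be orthonormalized by a QR factorization, which multiplies $\epsilon$ by at most $\|U^\dagger\|$. A small correction also has a small effect on the coefficients. Since the new coefficients are $(U\;W)^{\mathrm H}Q^{\mathrm H}AQU$, we have
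$$\left\|\begin{pmatrix}\tilde B-B\\ \tilde G^{\mathrm H}-G^{\mathrm H}\end{pmatrix}\right\|_{\mathrm F}\le\epsilon+2\|A\|\,\|Q-I\|_{\mathrm F}.\tag{2.2}$$

Complete the basis to a unitary matrix $V_0=(U\;W\;Y)$. The smallest residual norm attainable with this basis is $\|Y^{\mathrm H}AU\|_{\mathrm F}$. Our task is therefore to annihilate the $(3,1)$ block of $V_0^{\mathrm H}AV_0$ by a unitary similarity near the identity.

We will need to annihilate other sets of elements later. Fix any set of positions, called the *pattern*, and let $\Pi$ be the projection that sets the elements outside it to zero. For unitary $V$ define
$$M=V^{\mathrm H}AV,\quad N=\Pi M,\quad f=\|N\|_{\mathrm F},\quad C=[N^{\mathrm H},M],\quad K=C-C^{\mathrm H}.\tag{2.3}$$
The following lemma combines an isospectral gradient flow, of the kind studied in [7], with Łojasiewicz's method of bounding the length of a trajectory [16].

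**Lemma 2.2.** *Let $f(V_0)\le\epsilon$. Let $\varphi$ be continuous and positive on $(0,\epsilon]$, let $\theta=\int_0^\epsilon dt/\varphi(t)$ be finite, and let $\sqrt2\theta<r\le\infty$. Suppose that*
$$\|K\|_{\mathrm F}\ge\sqrt2\,f\varphi(f)\tag{2.4}$$
*for all unitary $V$ with $0<f\le\epsilon$ and $\|V-V_0\|_{\mathrm F}\le r$. Then there is a unitary $V_*$ with $f(V_*)=0$ and $\|V_*-V_0\|_{\mathrm F}\le\sqrt2\theta$.*

*If the leading $k\times k$ block of $K$ is always zero, the first $k$ columns of $V_*-V_0$ have Frobenius norm at most $\theta$. If $A$ and $V_0$ are real, then (2.4) is needed only for real $V$, and $V_*$ is real.*

*Proof.* We may assume $f(V_0)>0$. Since $K$ is skew-Hermitian, the equation $\dot V=VK$, $V(0)=V_0$, has a unitary solution for all $t\ge0$, which is real for real data. Points with $f=0$ are equilibria, so $f$ stays positive. From $\dot M=[M,K]$ we get
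$$f\dot f=\operatorname{Re}\operatorname{tr}(N^{\mathrm H}[M,K])=\operatorname{Re}\operatorname{tr}(CK)=-\tfrac12\|K\|_{\mathrm F}^2 .$$
Thus $f$ decreases, and as long as $\|V-V_0\|_{\mathrm F}\le r$,
$$\|\dot V\|_{\mathrm F}=\|K\|_{\mathrm F}=\frac{-2f\dot f}{\|K\|_{\mathrm F}}\le\frac{-\sqrt2\,\dot f}{\varphi(f)}.$$
The length of the trajectory is therefore at most $\sqrt2\theta<r$. Hence it never leaves the ball, and it has a limit $V_*$. If $f(V_*)$ were positive, (2.4) would bound the speed away from zero and the length would be infinite.

Finally, if the leading $k\times k$ block of the skew-Hermitian matrix $K$ vanishes, its first $k$ columns have norm at most $\|K\|_{\mathrm F}/\sqrt2$. ∎

In each application the correction will be $Q=V_*V_0^{\mathrm H}$.

When $A=X\operatorname{diag}(\lambda_i)X^{-1}$ has distinct eigenvalues, we set
$$\gamma=\min_{i\ne j}|\lambda_i-\lambda_j|,\qquad\kappa=\|X\|\,\|X^{-1}\|,\qquad g=\gamma/\kappa^2 .$$
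For normal $A$ we take $\kappa=1$. The reason (2.4) holds is that a nilpotent matrix cannot nearly commute with such an $A$. The first half of the next proof is an argument of László [15] and Sun [21], applied to blocks.

**Lemma 2.3.** *Let $A$ have distinct eigenvalues, and let $M$ be unitarily similar to $A$. If $Z^\nu=0$, then $\|[Z,M]\|_{\mathrm F}\ge g\|Z\|_{\mathrm F}/\sqrt\nu$.*

*Proof.* In an orthonormal basis adapted to the null spaces of its powers, $Z$ is strictly block upper triangular with at most $\nu$ block rows. Let $D$ be normal, with strictly upper and lower block parts $D_+$ and $D_-$ in this basis. Multiplying $DD^{\mathrm H}-D^{\mathrm H}D=0$ by $\operatorname{diag}(I,2I,\dots)$ and taking the trace gives $\sum(i-j)\|D_{ij}\|_{\mathrm F}^2=0$. Hence $\|D_+\|_{\mathrm F}^2\le(\nu-1)\|D_-\|_{\mathrm F}^2$, and by the Cauchy–Schwarz inequality
$$\|Z\|_{\mathrm F}\le\|Z-D_+\|_{\mathrm F}+\sqrt{\nu-1}\,\|D_-\|_{\mathrm F}\le\sqrt\nu\,\|Z-D\|_{\mathrm F}.$$

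Now write $M=X\Lambda X^{-1}$, where $\Lambda$ is diagonal and $X$ has condition number $\kappa$. Apply the inequality to $Z'=X^{-1}ZX$, with $D$ the diagonal of $Z'$. Then
$$\kappa\|[Z,M]\|_{\mathrm F}\ge\|[Z',\Lambda]\|_{\mathrm F}\ge\gamma\|Z'-D\|_{\mathrm F}\ge\frac{\gamma\|Z'\|_{\mathrm F}}{\sqrt\nu}\ge\frac{\gamma\|Z\|_{\mathrm F}}{\kappa\sqrt\nu}.\qquad∎$$

The next lemma lets us arrive at a single Krylov sequence with no breakdown.

**Lemma 2.4.** *If $H$ is upper Hessenberg with distinct eigenvalues, there are unitary matrices $T$ arbitrarily near $I$ such that $T^{\mathrm H}HT$ is upper Hessenberg with no zero on its subdiagonal.*

*Proof.* Split $H$ at its zero subdiagonal elements. The diagonal blocks have pairwise coprime characteristic polynomials. For each block, the map from its last column to its monic characteristic polynomial is an affine bijection, because the corresponding cofactors have exact degrees $0,1,2,\dots$. By coprimality, the derivative of the characteristic polynomial of $H$ with respect to these $n$ elements is nonsingular.

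By the implicit function theorem, we can replace the subdiagonal zeros by a small $t\ne0$ and adjust those elements to obtain Hessenberg matrices $H_t\to H$ with the same eigenvalues as $H$. Let $P_i$ and $P_i(t)$ be the spectral projectors of $H$ and $H_t$. Then $X_t=\sum P_iP_i(t)$ tends to $I$ and satisfies $HX_t=X_tH_t$. In the QR factorization $X_t=T_tR_t$ with positive diagonal, $T_t\to I$, and $T_t^{\mathrm H}HT_t=R_tH_tR_t^{-1}$ has the required form. ∎

We can now prove the main result.

**Theorem 2.5.** *Let $A$ have distinct eigenvalues, and let (2.1) hold with $\epsilon<g/2$.*

1. *There is a correction of size $\theta=\frac1{\sqrt2}\arcsin(2\epsilon/g)$.*
2. *If $A$ is real symmetric and $(U\;W)$ is real, there is a real correction of size $\theta=\frac12\arcsin(2\epsilon/\gamma)$. For every such $A$, and every order and width, the leading term $\epsilon/\gamma$ is best possible.*
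3. *If $p=1$, the corrected decomposition is equivalent to an Arnoldi decomposition of $A$. After an arbitrarily small increase in $\theta$, it can be taken to be unreduced.*

*Proof.* Take the pattern to be the $(3,1)$ block, and write $E=M_{31}$. Then
$$C=\begin{pmatrix}E^{\mathrm H}E&E^{\mathrm H}M_{32}&E^{\mathrm H}M_{33}-M_{11}E^{\mathrm H}\\0&0&-M_{21}E^{\mathrm H}\\0&0&-EE^{\mathrm H}\end{pmatrix}.\tag{2.5}$$
This matrix is block triangular with Hermitian diagonal blocks. Hence the diagonal blocks of $K$ vanish, and
$$\tfrac12\|K\|_{\mathrm F}^2=\|C\|_{\mathrm F}^2-2\|E^{\mathrm H}E\|_{\mathrm F}^2\ge\|C\|_{\mathrm F}^2-2f^4.\tag{2.6}$$

Since $(N^{\mathrm H})^2=0$, Lemma 2.3 gives $\|C\|_{\mathrm F}^2\ge g^2f^2/2$. Thus (2.4) holds with $\varphi(f)^2=(g^2-4f^2)/2$, and Lemma 2.2 yields part 1.

In the real symmetric case choose $Y$ real. The matrix $N^{\mathrm T}-N$ is real and skew-symmetric, so its diagonal is zero in a real orthonormal eigenbasis of $M$. Its commutator with $M$ is $C+C^{\mathrm T}$. Therefore
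$$2\gamma^2f^2\le\|C+C^{\mathrm T}\|_{\mathrm F}^2=\|K\|_{\mathrm F}^2+8\|E^{\mathrm T}E\|_{\mathrm F}^2\le\|K\|_{\mathrm F}^2+8f^4 .$$
We may now take $\varphi(f)^2=\gamma^2-4f^2$, which gives the bound in part 2.

For sharpness, shift $A$ so that it has unit eigenvectors with $Ax_1=0$ and $Ax_2=\gamma x_2$. Put $x=x_1\cos t+x_2\sin t$ in $U$, put $y=-x_1\sin t+x_2\cos t$ in $Y$, and fill the other columns of $V_0$ with the remaining eigenvectors. We can take $\epsilon=\frac\gamma2\sin2t$, for which the bound equals $t$. Any correction of size at most $t$ has $Qx=x_1+O(t)$ and $Qy=x_2+O(t)$, so that
$$0=(Qy)^{\mathrm H}A(Qx-x_1)=\gamma\,x_2^{\mathrm H}Qx+O(t^2).$$
Hence $\|Qx-x\|\ge\sin t-O(t^2)=t-O(t^2)$.

The first assertion of part 3 is [19, Theorem 2.2]. For an orthonormal basis that reduction is a unitary transformation of $U$. Following it by a Hessenberg reduction of the trailing block, we get a unitary $D=\operatorname{diag}(D_1,1,D_3)$ such that $H=D^{\mathrm H}V_*^{\mathrm H}AV_*D$ is Hessenberg. Take $T$ from Lemma 2.4 and replace $V_*$ by the nearby matrix $V_*DTD^{\mathrm H}$. Its first $k$ and $k+1$ columns span the same spaces as those of $V_*DT$, so they define an unreduced decomposition. ∎

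For $p=0$ an exact decomposition is an invariant subspace, and part 2 is a bound of the type given by the Davis–Kahan $\sin2\theta$ theorem [8]. The theorem says that Krylov decompositions of every order and width obey the same bound.

## 3. Clustered and multiple eigenvalues

A large matrix usually has tight clusters somewhere in its spectrum, and then $\gamma$ is small. To see which clusters matter, define
$$s=\min\{\|[A,UXY^{\mathrm H}]\|_{\mathrm F}:\|X\|_{\mathrm F}=1\}.$$
If $A$ commutes with $UXY^{\mathrm H}\ne0$, the range of the latter is an invariant subspace contained in $\mathcal R(U)$. Thus $s>0$ whenever $\mathcal R(U)$ contains no eigenvector, whatever the Jordan structure of $A$.

**Theorem 3.1.** *Let $A$ be arbitrary and let $s>0$. If $\epsilon\le s^2/(25\|A\|)$, then (2.1) has a correction of size $2\epsilon/s$. Conversely, every exact decomposition with $s>0$ is a limit of inexact ones all of whose corrections have size at least $(1-o(1))\|R\|_{\mathrm F}/s$.*

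*Proof.* Let $M_0=V_0^{\mathrm H}AV_0$ and $r=3\epsilon/s$. If $\|V-V_0\|_{\mathrm F}\le r$, then $\|M-M_0\|\le2\|A\|r$, and
$$\|C\|_{\mathrm F}\ge(s-4\|A\|r)f\ge0.52\,sf .$$
Since $s\le2\|A\|$, we have $\epsilon\le0.08s$. For $f\le\epsilon$, (2.6) now gives $\frac12\|K\|_{\mathrm F}^2\ge s^2f^2/4$. Apply Lemma 2.2 with $\varphi=s/2$.

For the converse, consider the real-linear map $\mathcal LJ=\Pi[M_0,J]$ on skew-Hermitian matrices. Its adjoint takes a matrix $N$ supported on the pattern to $-\frac12(C_0-C_0^{\mathrm H})$, where $C_0=[N^{\mathrm H},M_0]$. By exactness $C_0$ is strictly block upper triangular, so the smallest singular value of $\mathcal L^*$ is $s/\sqrt2$. Choose $J_0$ and $N_0$ of unit Frobenius norm with
$$\mathcal LJ_0=\frac s{\sqrt2}N_0,\qquad\mathcal L^*N_0=\frac s{\sqrt2}J_0 .$$
The basis taken from $V_0e^{tJ_0}$ has a residual of norm $ts/\sqrt2+O(t^2)$. If $Q$ corrects it and $\|Q-I\|_{\mathrm F}\le t$, then $QV_0e^{tJ_0}=V_0e^J$, where $J=O(t)$ and $\mathcal LJ=O(t^2)$. It follows that $\operatorname{Re}\operatorname{tr}(J_0^{\mathrm H}J)=O(t^2)$. Hence $\|Q-I\|_{\mathrm F}=\|e^J-e^{tJ_0}\|_{\mathrm F}\ge t-O(t^2)$. ∎

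Thus $1/s$ is the condition number of the problem to within a factor of two. For normal matrices it has a simple description. Let
$$\delta(z)=\min_{\|c\|=1}\|(A-zI)Uc\|,\qquad\delta'(z)=\min_{\|c\|=1}\|(A-zI)^{\mathrm H}Yc\|,$$
and let $\omega=\min_z\{\delta(z)+\delta'(z)\}$.

**Theorem 3.2.** *If $A$ is normal, then $\omega/3\le s\le\omega$.*

*Proof.* For unit vectors $x\in\mathcal R(U)$ and $y\in\mathcal R(Y)$ we have $\|[A,xy^{\mathrm H}]\|_{\mathrm F}\le\|(A-zI)x\|+\|(A-zI)^{\mathrm H}y\|$. Hence $s\le\omega$.

For the other bound take $A$ to be diagonal, and let $Z=UXY^{\mathrm H}$. The $j$th column of $Z$ lies in $\mathcal R(U)$, and multiplying it by $A-\lambda_jI$ gives the $j$th column of $[A,Z]$. The rows behave analogously. Therefore each of the sums
$$\sum\delta(\lambda_j)^2|z_{ij}|^2,\qquad\sum\delta'(\lambda_i)^2|z_{ij}|^2,\qquad\sum|\lambda_i-\lambda_j|^2|z_{ij}|^2$$
is at most $\|[A,Z]\|_{\mathrm F}^2$. Since $\delta'$ has Lipschitz constant one, $\omega\le\delta(\lambda_j)+\delta'(\lambda_i)+|\lambda_i-\lambda_j|$. Multiplying by $|z_{ij}|$ and using Minkowski's inequality gives $\omega\|Z\|_{\mathrm F}\le3\|[A,Z]\|_{\mathrm F}$. ∎

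At a minimizing $z$, the matrix $A-zI$ has norm at most $\omega$ on a two-dimensional subspace. So a normal $A$ has two eigenvalues within $\omega$ of $z$, and $\mathcal R(U)$ contains a unit vector with residual at most $\omega$ there. A cluster is therefore harmless until the decomposition has converged to a vector belonging to it.

When that does happen at a multiple eigenvalue, the exponent changes.

**Theorem 3.3.** *Let $A$ be normal and not a multiple of $I$, and let $\gamma$ be the least distance between unequal eigenvalues. If $\epsilon\le\gamma/8$, then (2.1) has a correction of size $4k^{3/8}\sqrt{\epsilon/\gamma}$.*

*If $A$ has a multiple eigenvalue, then for every order and every width $p\ge1$ there are decompositions with arbitrarily small $R\ne0$ all of whose corrections have size at least $c\|R\|_{\mathrm F}^{1/2}$. Here $c>0$ depends only on $A$.*

*Proof.* Let $X=N^{\mathrm H}N$ and $w=\|E^{\mathrm H}E\|_{\mathrm F}^2$. By (2.5), $w=\operatorname{tr}(XC)$. Normality gives $\|[N,M]\|_{\mathrm F}=\|C\|_{\mathrm F}$, and so $\|[X,M]\|_{\mathrm F}\le2\|E\|\,\|C\|_{\mathrm F}$.

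In an orthonormal eigenbasis of $M$ we have $c_{ij}=0$ when $\lambda_i=\lambda_j$, and $|x_{ij}|\le|[X,M]_{ij}|/\gamma$ otherwise. Consequently $w\le2\|E\|\,\|C\|_{\mathrm F}^2/\gamma$. Using (2.6) and the inequalities $\|E\|\le\gamma/8$, $\|E\|\le w^{1/4}$, and $w\ge f^4/k$, we obtain
$$\tfrac12\|K\|_{\mathrm F}^2\ge w\Big(\frac\gamma{2\|E\|}-2\Big)\ge\frac{\gamma w}{4\|E\|}\ge\frac{\gamma f^3}{4k^{3/4}}.$$
Lemma 2.2 with $\varphi(f)=\sqrt{\gamma f}/(2k^{3/8})$ gives the upper bound.

For the lower bound, shift and scale $A$ so that it has orthonormal eigenvectors with $Ax_1=Ax_2=0$ and $Ax_3=x_3$. For small $a>0$, choose an orthonormal basis $x,u,y$ of their span whose components along $x_3$ are $a,\sqrt{1-2a^2},a$. Put these vectors in $U$, $W$, and $Y$, respectively, and fill out $V_0$ with the other eigenvectors. The smallest residual norm is $y^{\mathrm H}Ax=a^2$, and $\|Ax\|=\|A^{\mathrm H}y\|=a$. If $Q$ is a correction and $q=\|Q-I\|$, expanding $(Qy)^{\mathrm H}AQx=0$ gives $a^2\le2aq+\|A\|q^2$. Hence $q\ge a/(1+\sqrt{1+\|A\|})$. ∎

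## 4. The Krylov–Schur cycle

From now on $p=1$ and $1\le k<m<n-1$. A cycle first expands a decomposition of order $k$ to one of order $m$. We model the result by
$$AU_m=U_{m+1}\hat B+R,\qquad\|R\|_{\mathrm F}\le\epsilon .\tag{4.1}$$
Here $U_j$ consists of the first $j$ columns of the orthonormal matrix $U_{m+1}$, and $\hat b_{ij}=0$ for $i>\max(j,k)+1$. The residual includes any errors inherited from earlier cycles.

The contraction finds a unitary $P=(P_1\;P_2)$, where $P_1$ has $k$ columns, such that
$$\begin{pmatrix}P&0\\0&1\end{pmatrix}^{\mathrm H}\hat BP=\hat S+F,\qquad\hat S=\begin{pmatrix}S_{11}&S_{12}\\0&S_{22}\\b_1^{\mathrm H}&b_2^{\mathrm H}\end{pmatrix},\qquad\|F\|_{\mathrm F}\le\epsilon,\tag{4.2}$$
with $S_{22}$ upper triangular. It retains the basis $(U_mP_1\;\,u_{m+1})$.

Let $\psi$ be the characteristic polynomial of $S_{22}$, so that its zeros are the discarded Ritz values. Let $\hat I$ be $I_m$ with a zero row appended, and set
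$$\sigma=\min\{\|\hat SX-\hat IXS_{22}\|_{\mathrm F}:\|X\|_{\mathrm F}=1\}.$$
If $\sigma=0$, the first nonzero column of a minimizer is a null vector of $\hat S-\mu\hat I$ for some discarded value $\mu$. Thus $\sigma>0$ unless a discarded value has a Ritz vector with zero computed residual. It does not matter whether $S_{11}$ and $S_{22}$ share eigenvalues.

**Lemma 4.1.** *Let $A$ be arbitrary, and let $AU=(U\;u)\tilde S$ be an exact, orthonormal, unreduced decomposition with $\mathcal R(U)=\mathcal K_m(A,v)$. Let $U'$ consist of the first $k$ columns of $U$. If $\|\tilde S-\hat S\|_{\mathrm F}\le\eta<\sigma$, then*
$$\operatorname{dist}\big(\mathcal R(U'),\mathcal K_k(A,\psi(A)v)\big)\quad\text{and}\quad\operatorname{dist}\big(\mathcal R(U'\;u),\mathcal K_{k+1}(A,\psi(A)v)\big)$$
*are at most $\eta/(\sigma-\eta)$.*

*Proof.* Consider the map $\mathcal TL=L\tilde S-S_{22}L\hat I$. With respect to the trace pairing it is the transpose of $X\mapsto\tilde SX-\hat IXS_{22}$, which is bounded below by $\sigma-\eta$. Hence $\mathcal T$ has a right inverse of norm at most $1/(\sigma-\eta)$. For $L_0=(0\;\,I_{m-k}\;\,0)$ we have $\mathcal TL_0=L_0(\tilde S-\hat S)$. There is therefore an $L$ with
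$$\mathcal TL=0,\qquad\|L-L_0\|_{\mathrm F}\le\eta/(\sigma-\eta).$$

Set $\ell(x)=L(U\;u)^{\mathrm H}x$. Then $\ell(Ax)=S_{22}\ell(x)$ for $x\in\mathcal R(U)$, and so $\ell(q(A)v)=q(S_{22})\ell(v)$ for all polynomials $q$ of degree at most $m$. By the Cayley–Hamilton theorem, $\ell$ vanishes on $\mathcal K_{k+1}(A,\psi(A)v)$.

Since $v,\dots,A^mv$ are independent, the two Krylov spaces in the statement have dimensions $k$ and $k+1$, and the first lies in $\mathcal R(U)$. If $(U\;u)Z$ is an orthonormal basis of either one, the corresponding distance is $\|L_0Z\|_{\mathrm F}=\|(L_0-L)Z\|_{\mathrm F}\le\|L-L_0\|_{\mathrm F}$. ∎

With $\eta=0$ this recovers [19, Theorem 3.1], for expansions that do not break down, without its distinctness hypothesis. That exact statement is elementary. The next theorem shows that it persists when both phases of the cycle are inexact.

**Theorem 4.2.** *Let $A$ have distinct eigenvalues, and let $\nu=\lceil(m-k+3)/2\rceil$. Suppose (4.1) holds with $0<\epsilon\le g/(3\sqrt\nu)$, and put*
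$$\tau=3\sqrt\nu\,\epsilon/g,\qquad\eta=2\epsilon+2\|A\|\tau .$$
*Then there are a vector $v$ and a unitary $Q$ with $\|Q-I\|_{\mathrm F}\le\tau$ such that*
$$\mathcal R(QU_j)=\mathcal K_j(A,v),\qquad j=k,\dots,m+1.\tag{4.3}$$
*If also (4.2) holds and $\eta<\sigma$, then $\mathcal R(U_mP_1)$ and $\mathcal R(U_mP_1\;\,u_{m+1})$ are within distance*
$$\tau+\frac\eta{\sigma-\eta}$$
*of $\mathcal K_k(A,\psi(A)v)$ and $\mathcal K_{k+1}(A,\psi(A)v)$, respectively.*

*Proof.* Complete $U_{m+1}$ to a unitary $V_0$, and partition the indices into $m-k+3$ blocks of sizes $k,1,\dots,1,n-m-1$. Take the pattern to be everything below the first block subdiagonal. Then $f(V_0)\le\epsilon$ and $(N^{\mathrm H})^\nu=0$.

Write $C=[N^{\mathrm H},M-N]+[N^{\mathrm H},N]$. The first term is strictly block upper triangular, because $M-N$ is block Hessenberg. The second is Hermitian and has Frobenius norm at most $\sqrt2f^2$. By Lemma 2.3, for $f\le\epsilon$,
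$$\frac{\|K\|_{\mathrm F}}{\sqrt2}=\|[N^{\mathrm H},M-N]\|_{\mathrm F}\ge\frac{gf}{\sqrt\nu}-\sqrt2f^2\ge\frac{gf}{2\sqrt\nu}.$$
Lemma 2.2 gives $V_*$ with $f(V_*)=0$ and $\|V_*-V_0\|_{\mathrm F}\le2\sqrt{2\nu}\,\epsilon/g<\tau$. Repeating the argument for part 3 of Theorem 2.5 with $D=\operatorname{diag}(D_1,I,D_3)$, we can make the decomposition unreduced while keeping this distance below $\tau$. This proves (4.3).

By (2.2) and (4.2), the exact decomposition with basis $(QU_mP\;\,Qu_{m+1})$ has coefficients within $\eta$ of $\hat S$. Apply Lemma 4.1 to it, and note that $Q$ moves any subspace a distance of at most $\tau$. ∎

The initial, expanded, and contracted spaces are thus simultaneously near those of one exact implicitly restarted Arnoldi cycle on $A$, whose shifts are the computed discarded values. For $k=1$, (4.3) says that the computed Arnoldi vectors themselves are within $O(\sqrt m\,\epsilon/g)$ of exact Arnoldi vectors of $A$.

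## 5. The Hermitian case

The number $\sigma$ is small when a nearly converged Ritz pair is being purged. For Hermitian matrices we can analyze the contraction without $\sigma$, and with exact shifts. We need a second commutator inequality.

**Lemma 5.1.** *Let $M_0$ be Hermitian, with eigenvalues $\lambda_1<\dots<\lambda_n$ at least $\gamma_0$ apart. Let $e$ be a unit vector, and let $z_1,\dots,z_{n-1}$ be an orthonormal eigenbasis of the compression of $M_0$ to $e^\perp$. If $N$ is Hermitian, $Ne=0$, and $z_l^{\mathrm H}Nz_l=0$ for all $l$, then*
$$\|N\|_{\mathrm F}\le2.62\,\|[N,M_0]\|_{\mathrm F}/\gamma_0 .$$

*Proof.* Let $x_j$ be orthonormal eigenvectors of $M_0$, and put $C=[N,M_0]$ and $d_j=x_j^{\mathrm H}Nx_j$. The off-diagonal elements in this basis satisfy
$$\|N\|_{\mathrm F}^2-\|d\|^2\le\|C\|_{\mathrm F}^2/\gamma_0^2.\tag{5.1}$$

To bound $d$, use Cauchy interlacing to order the $z_l$ so that their eigenvalues satisfy $\lambda_l\le\mu_l\le\lambda_{l+1}$. Set $w_{lj}=z_l^{\mathrm H}x_j$ and $n_{lj}=z_l^{\mathrm H}Nx_j$. The hypotheses on $N$ give
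$$z_l^{\mathrm H}Cx_j=(\lambda_j-\mu_l)n_{lj},\qquad\sum_l\bar w_{lj}n_{lj}=d_j,\qquad\sum_j\bar w_{lj}n_{lj}=0 .$$
Let $h$ be the piecewise linear interpolant with $h(\lambda_j)=d_j$. Let $h_{lj}=(h(\lambda_j)-h(\mu_l))/(\lambda_j-\mu_l)$, taken as zero if $\lambda_j=\mu_l$. Then
$$\|d\|^2=\sum_{l,j}\big(h(\lambda_j)-h(\mu_l)\big)\bar w_{lj}n_{lj}=\sum_{l,j}h_{lj}\bar w_{lj}\,z_l^{\mathrm H}Cx_j .\tag{5.2}$$

If $j\in\{l,l+1\}$, then $h_{lj}$ is zero or the slope of $h$ on $[\lambda_l,\lambda_{l+1}]$. Otherwise $|\lambda_j-\mu_l|\ge\gamma_0$. In both cases
$$|h_{lj}|\le\big(|d_j|+\max(|d_l|,|d_{l+1}|)\big)/\gamma_0 .$$
The row and column sums of $(|w_{lj}|^2)$ are at most one, so that
$$\Big(\sum h_{lj}^2|w_{lj}|^2\Big)^{1/2}\le(1+\sqrt2)\|d\|/\gamma_0 .$$
By (5.2) and the Cauchy–Schwarz inequality, $\|d\|\le(1+\sqrt2)\|C\|_{\mathrm F}/\gamma_0$. Together with (5.1), this gives the constant $(4+2\sqrt2)^{1/2}<2.62$. ∎

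**Theorem 5.2.** *Let $A$ be Hermitian with distinct eigenvalues, and let*
$$AU=U\Theta+ub^{\mathrm H}+R,\qquad\|R\|_{\mathrm F}\le\epsilon,\quad0<\epsilon\le\gamma/12,$$
*where $(U\;u)$ is orthonormal and $\Theta$ is real and diagonal of order $m$. Then there is a unitary $Q$ with $\|Q-I\|_{\mathrm F}\le5\epsilon/\gamma$ such that*
$$A(QU)=(QU)\tilde\Theta+(Qu)\tilde b^{\mathrm H}\tag{5.3}$$
*is unreduced and $\tilde\Theta$ is diagonal. For every choice $U'$ of $k$ columns of $U$, the decomposition with basis $(QU'\;Qu)$ is equivalent to the implicit restart of the Arnoldi form of (5.3), with the other diagonal elements of $\tilde\Theta$ as shifts.*

*Proof.* Let $V_0=(U\;u\;Y)$. Take the pattern to consist of the $(1,3)$ and $(3,1)$ blocks and the off-diagonal part of the $(1,1)$ block. Then $f(V_0)\le\sqrt2\epsilon$. The matrix $N$ is Hermitian, so $K=2[N,M_0]$, where $M_0=M-N$. For $f\le\sqrt2\epsilon$, Weyl's inequality shows that the eigenvalues of $M_0$ are at least $\gamma-2f\ge3\gamma/4$ apart.

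Let $e$ be the $(m+1)$st unit vector. The compression of $M_0$ to $e^\perp$ is the direct sum of a diagonal matrix and $M_{33}$. It has an eigenbasis consisting of the first $m$ unit vectors and of vectors supported in the third block. Lemma 5.1 applies to this basis and gives $\|K\|_{\mathrm F}\ge1.5\gamma f/2.62$. By Lemma 2.2, with $\sqrt2\epsilon$ in place of $\epsilon$, the pattern is annihilated by a $V_*$ with $\|V_*-V_0\|_{\mathrm F}<4.95\,\epsilon/\gamma$.

It remains to make the decomposition unreduced by an arbitrarily small change. After $M_{33}$ is diagonalized, $M=V_*^{\mathrm H}AV_*$ is a permuted arrowhead matrix with diagonal elements $\mu_l$, border elements $c_l$, and corner $\alpha$. If the $\mu_l$ of such a matrix are distinct and the $c_l$ are nonzero, its eigenvalues $\lambda_j$ strictly interlace the $\mu_l$, and
$$|c_l|^2=-\frac{\prod_j(\mu_l-\lambda_j)}{\prod_{i\ne l}(\mu_l-\mu_i)},\qquad\alpha=\sum\lambda_j-\sum\mu_l .\tag{5.4}$$
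Conversely, for any strictly interlacing data, (5.4) defines an arrowhead matrix with eigenvalues $\lambda_j$ (see [13] or [1, section 4]).

Choose arrowhead matrices $M'\to M$ with distinct $\mu_l'$ and nonzero $c_l'$. Let $\rho$ be the piecewise linear function taking the ordered eigenvalues of $M'$ to those of $M$. Its slopes tend to one. Define $M''$ by (5.4) from the eigenvalues of $M$ and the numbers $\rho(\mu_l')$, giving $c_l''$ the phase of $c_l'$. Each factor in the quotient (5.4) changes by a divided difference of $\rho$, so $c_l''/c_l'\to1$ and $M''\to M$.

Since $M''$ and $M$ have the same simple eigenvalues, $M''=T^{\mathrm H}MT$ for unitary matrices $T\to I$. Applying $T$, and undoing the diagonalization in the third block, gives (5.3) with distinct diagonal elements and no zero in $\tilde b$. Such a decomposition is unreduced. The last assertion follows from Lemma 4.1 with $\eta=0$, after a permutation of the columns. ∎

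In particular, the computed Ritz vectors are jointly within $5\epsilon/\gamma$ of the exact Ritz vectors from a Krylov subspace of $A$. This holds even if two computed Ritz values coincide and the restart keeps one and discards the other.

## 6. Assessment

The freedom to change the starting vector is essential. Let $k\ge2$ and $n=k+2$. Let $A$ be diagonal, with $k+1$ equally spaced eigenvalues from $-1$ to $1$ and last eigenvalue $3$, so that $\gamma=2/k$. Take a real unit vector $w$ whose only zero component is the last, and set
$$t=2^{-k},\qquad v=w\cos t+\mathbf e_n\sin t .$$
Apply to the Arnoldi basis generated by $v$ the plane rotation that takes $v$ to $w$. The result is an approximate Arnoldi decomposition with first vector $w$ and residual norm at most $6\sqrt2\cdot2^{-k}$.

The angle between $A^{k-1}v$ and $\mathbf e_n$ has tangent at most $3(2/3)^k$, whereas $\mathcal K_k(A,w)$ is orthogonal to $\mathbf e_n$. Hence the largest angle between $\mathcal R(U)$ and the Krylov subspace generated by its own first vector tends to $\pi/2$, although $\epsilon/\gamma$ is exponentially small. No bound like (1.2) can hold with the starting vector fixed.

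The results also have limits. They require an orthonormal or well-conditioned basis, so they apply to implementations that reorthogonalize. Theorems 4.2 and 5.2 apply to any cycle whose accumulated errors meet their hypotheses, but the nearby exact process may differ from one cycle to the next. Finally, we have proved sharpness for the real symmetric constant to first order, for the condition number $1/s$, and for the exponent $1/2$. We do not claim it for the factors $\kappa^2$, $\sqrt\nu$, and $k^{3/8}$.

## 7. Concluding remarks

The dimensions drop out of Theorem 2.5 because a Krylov decomposition constrains only one block of the transformed matrix. The violation of that constraint is a matrix whose square is zero, whatever the order of the decomposition. The Hessenberg form imposes a staircase of constraints, and the same argument then costs a factor $\sqrt\nu$. Stewart's relaxation of the Arnoldi form, which was introduced for algorithmic reasons, is thus also well suited to perturbation theory.

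The flow of Lemma 2.2 is only a means of proof, and nothing needs to be added to the algorithm. It remains open under what conditions a single exact process can follow a computation through many restarts.
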